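# Self-Localizing Smoothing for Nearly Complete Collective Robustness Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective robustness certificate bounds how many outputs of a model an adversary can change with one perturbed input. Localized randomized smoothing obtains such certificates from locality. However, it must be told in advance which inputs matter to which output, and nothing guarantees that its certificate is non-trivial. We remove both restrictions for models that decide at run time what to look at. *Self-localizing smoothing* derives its noise from the model's own attention pattern and stays sound when the adversary manipulates that pattern. It runs in polynomial time and is nearly complete: if the model tolerates the removal of any $r$ of its $D$ input tokens, then the smoothed model is about as accurate and is certified against the arbitrary replacement of $r/G$ tokens. For a top-$k$ attention layer with arbitrary scores, $G=O(k^3\log D)$. For constant-depth sparse transformers that tolerate masking a constant fraction of their tokens, $G$ is polylogarithmic. For models that make $k$ reads steered by $q$ adaptive ones, $G=k\,e^{O(\sqrt q)}$, independently of the input and output dimensions. On a simple lookup task, our certificate covers a constant fraction of the input, while every certificate with predetermined weights falls to near chance level at a constant budget.

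## 1 Introduction

Segmentation, node classification and sequence labeling all compute many predictions from one input. An adversary has to attack these predictions with a single perturbation. If different outputs rely on different parts of the input, a limited budget cannot reach them all. Collective certificates turn this observation into a guarantee.

Schuchardt et al. (2021) exploited it for models with small, fixed receptive fields. Schuchardt et al. (2023) extended it to *softly local* models by smoothing each output with its own distribution, which spares the inputs believed to matter for that output. One of their motivating examples is sparse attention, where each prediction uses a few tokens that can lie anywhere. Their method cannot exploit this kind of locality, because its distributions are fixed before the input is seen. They list the need to choose these distributions among their limitations. They also observe that the resulting certificate may be no better than that of isotropic smoothing.

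This leaves a basic question. *If a model is local in an unknown, input-dependent way, can its robustness be turned into a certificate?*

Reading the locality off the clean input is not enough. One corrupted token can attract the attention of every query. The clean input can also contain *hubs*, tokens that many outputs consult although few depend on them. A hub has to be hidden, since otherwise it voids the certificate. But hiding it redirects its readers and creates new hubs, so a small change of the input can set off a cascade.

We answer the question affirmatively by constructing rules for hiding tokens that are stable under perturbations. The table summarizes our results, for a fixed additive loss in accuracy.

| Model | Tolerates removal of | Certified budget |
|---|---|---|
| Top-$k$ attention layer (Theorem 4.2) | $r$ tokens | $\Omega\big(r/(k^3\log D)\big)$ |
| Sparse transformer, constant depth and $k$ (Theorem 4.3) | $\Omega(D)$ tokens | $D/\mathrm{polylog}(D)$ |
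| $k$ reads, $q$ of them steering (Theorem 5.1) | $r$ tokens | $r/\big(k\,e^{O(\sqrt q)}\big)$ |

The hypothesis only concerns removals from the clean input. The conclusion covers arbitrary replacements, including ones that take over the attention of the unsmoothed model.

Our contributions are:

- A convex program that computes stable smoothing distributions for sparse attention with arbitrary scores.
- A feedback rule for models that follow pointers, with a dimension-free gap between true and certified robustness for $\ell_0$, $\ell_1$ and $\ell_2$ perturbations.
- Proofs that neither predetermined locality nor verification of the unmodified model can give such guarantees.

## 2 Background and Related Work

**Randomized smoothing.** A smoothed classifier returns the most likely prediction of a base model under random perturbations of its input (Cohen et al., 2019). For sparse attacks, randomized ablation hides tokens at random (Levine & Feizi, 2020). A large certified budget then requires hiding almost all tokens, which destroys any prediction that needs a particular one.

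**Certificates for multi-output models.** The certificates of Fischer et al. (2021) and Kumar & Goldstein (2021) do not use locality. Schuchardt et al. (2023) give output $n$ a base certificate of the form

$$\sum_d w^{(n)}_d\,|x'_d-x_d|^p<\tau^{(n)}\tag{1}$$

and combine these by linear programming. The weights are determined by the noise, so they do not depend on $x$. Scholten et al. (2022) use the message-passing structure of graph networks. Massena et al. (2025) certify Lipschitz-constrained networks through a knapsack problem like the one in Lemma 3.1. To our knowledge, no previous collective certificate is guaranteed to approach the true robustness of a model with input-dependent locality.

**Input-dependent noise and attention.** Choosing the noise from the input generally invalidates smoothing certificates (Súkeník et al., 2022). Lyu et al. (2024) avoid this for a single output by choosing it from an already smoothed view. Xiang et al. (2024) certify a single retrieval-based answer by processing passages in isolation. Recent work on multiple instance learning (arXiv:2612.40613) limits attention concentration to certify one prediction against edits of the scores. Entropic normalization of attention appears in Sander et al. (2022).

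**Stable local algorithms.** The idea that a robust local algorithm can afford to ignore its heavily queried coordinates is due to Katz & Trevisan (2000); see also Dall'Agnol et al. (2021). Our difficulty is that the heavy coordinates depend on the corrupted input. Our goal resembles that of Lipschitz filters (Jha & Raskhodnikova, 2013; Linder et al., 2025), which treat general scalar functions and have large query complexity. Stabilizing a linear program by regularization is a known technique (Varma & Yoshida, 2021; Kumabe & Yoshida, 2023).

## 3 Preliminaries

### 3.1 Collective Threat Model

An input $x$ consists of $D\ge2$ tokens from an arbitrary alphabet, and a model returns $N$ labels. Its *error* with respect to a label vector $y$ is the fraction of outputs that differ from $y$. The vector $y$ may be the ground truth or the clean prediction. The adversary picks one $x'$ from a set $\mathbb B_x$. Unless stated otherwise, $\mathbb B_x$ contains all inputs that differ from $x$ in at most $\epsilon$ tokens.

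### 3.2 From Drift to Collective Certificates

A *smoothing* is a randomized algorithm $\mathsf S$ that returns a label or an abstention for each output. The smoothed classifier $f_n(x)$ is the most likely value of $\mathsf S_n(x)$. We measure stability by

$$\mathrm{drift}(x,x')=\frac1N\sum_{n}\mathrm{TV}\big(\mathsf S_n(x),\mathsf S_n(x')\big),$$

where TV is the total variation distance between the two laws. If the drift is at most $\mu$, an attack raises the expected error of $\mathsf S$ by at most $\mu$. A drift bound also certifies $f$.

**Lemma 3.1.** *Let $\pi_n=\Pr[\mathsf S_n(x)=y_n]$, and let $\bar\eta=1-\frac1N\sum_n\pi_n$ be the expected error. Suppose that $\mathrm{drift}(x,x')\le\mu$ for all $x'\in\mathbb B_x$. Then, for every $x'\in\mathbb B_x$, the number of outputs on which $f(x)$ or $f(x')$ differs from $y$ is at most*

$$\max\Big\{|J| : \sum_{n\in J}(\pi_n-\tfrac12)_+\le\mu N\Big\}\;\le\;2N(\bar\eta+\mu).\tag{2}$$

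*Proof.* Every such output contributes at least $(\pi_n-\frac12)_+$ to the sum of total variation distances. The second bound follows by summing $\frac12\le(1-\pi_n)+(\pi_n-\frac12)_+$ over $J$. ∎

The maximum is computed by sorting. As usual, the $\pi_n$ are replaced by Monte Carlo lower bounds. One run of $\mathsf S$ gives a sample for all outputs. We call the left side of (2), divided by $N$, the *certified error*.

### 3.3 Models with Input-Dependent Locality

A model can find its relevant inputs by content or by address. We treat both cases.

**Definition 3.2 (Sparse attention).** In a *top-$k$ layer*, each of $N$ queries ranks the $D$ tokens by a score, with ties broken by index. The score is an arbitrary function of the query, the token and their positions. Each query selects its $k$ best tokens and outputs an arbitrary function of itself and of these tokens. Either the queries are fixed, as in retrieval, or they are the tokens themselves (self-attention, $N=D$). A *sparse transformer of depth $R$* stacks $R$ self-attention layers.

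A *mask* hides a set of tokens from each query in each layer. The query then selects its $k$ best remaining tokens. The model is *$(r,\eta)$-tolerant* at $(x,y)$, where $r\le D-k$, if its error is at most $\eta$ under every mask whose hidden sets all lie in one set of at most $r$ positions.

For one layer with fixed queries, tolerance says that any set of $r$ tokens leaves all but $\eta N$ outputs correct, whichever of these tokens are deleted. Base certificates of the form (1) are monotone in the perturbed set. Hence any collective certificate built from them that covers $r$ deletions proves tolerance of the model it certifies.

**Definition 3.3 (Pointer models).** In a *pointer model*, each output is computed by a randomized algorithm that reads at most $k$ distinct tokens. The first $q$ reads, where $1\le q\le k$, are *steering* reads and may be fully adaptive. The remaining addresses depend only on the random seed and on the first $q$ answers. Reading token $d$ returns a sample from a fixed channel $\Gamma(x_d)$, which may be noiseless.

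To *erase* a token is to replace it by a fixed value $\star$. The model is *$(r,\eta)$-tolerant* at $(x,y)$ if its expected error is at most $\eta$ after erasing any set of at most $r$ tokens.

Here tolerance follows from true collective robustness at budget $r$. The case $q=k$ allows arbitrary adaptivity. Examples include deformable attention (Zhu et al., 2021) and graph networks that sample neighbors from adjacency lists.

## 4 Self-Localizing Smoothing for Sparse Attention

We let each query select a random $k$-set $S$ instead of its top $k$. Let $\mathrm{skip}_n(S)$ be the set of tokens outside $S$ that query $n$ ranks above the worst member of $S$. Selecting $S$ has the same effect as masking $\mathrm{skip}_n(S)$.

The random selections must meet three requirements. No token may be selected too often. All queries must skip within one small common set. Finally, the distributions must depend stably on the input.

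### 4.1 Computing the Smoothing Distribution

Fix $0<r\le D-k$ and a slack $\gamma\in(0,1)$. Put

$$B=k\ln(2D),\qquad c=\frac{\gamma}{6B},\qquad L=\frac{6k^2}{\gamma r}.$$

For each query, let $p_n$ be a distribution over the $k$-sets and an abstention symbol $\bot$. For each token, let $e_d\in[0,1]$. Writing Ent for Shannon entropy, we solve

$$\begin{aligned}\min_{p,e}\quad&\Phi(p,e)=\frac1N\sum_n\Big(p_n(\bot)-c\,\mathrm{Ent}(p_n)\Big)+\frac kr\sum_d e_d\\ \text{s.t.}\quad&\frac1N\sum_n\Pr_{S\sim p_n}[d\in S]\le L\quad\forall d,\\&\Pr_{S\sim p_n}[d\in\mathrm{skip}_n(S)]\le e_d\quad\forall n,d.\end{aligned}\tag{3}$$

The first constraint limits what the adversary gains from any one token, however high its score. The second lets all queries skip a token once $e_d$ has been paid for. Because queries may abstain, losing a token raises the optimum by only about $L$. The entropy term forces nearly optimal solutions to be close to each other. These last two facts rule out cascades.

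The *smoothed layer* computes a feasible solution within $c^3$ of the optimum and samples $S_n\sim p_n$ independently. A query that abstains outputs a fixed dummy value.

**Lemma 4.1.** *The smoothed layer runs in time polynomial in $N$, $D$ and $\log(1/\gamma)$, and it has the following properties on all inputs.*

*(a) Each token is selected by at most $LN$ queries in expectation.*

*(b) There is a set $U$ of at most $r$ tokens such that the expected fraction of queries that abstain or skip a token outside $U$ is at most $\gamma$.*

*(c) If two inputs differ in at most $\epsilon$ tokens and $\nu N$ queries, the two runs can be coupled so that the expected fraction of differing outputs is at most $\gamma+19B(L\epsilon+\nu)/\gamma^2$.*

This gives our first main result (proofs in Appendix A).

**Theorem 4.2.** *For every top-$k$ layer, the smoothed layer satisfies $\mathrm{drift}(x,x')\le2\gamma$ whenever $x$ and $x'$ differ in at most*

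$$\epsilon=\frac{\gamma^4\,r}{133\,k^3\ln(2D)}$$

*tokens. If the layer is $(r,\eta)$-tolerant at $(x,y)$, then the expected error is at most $\eta+\gamma$, and the certified error at budget $\epsilon$ is at most $2\eta+6\gamma$.*

The drift bound assumes nothing about the model. Tolerance is needed only to show that the certificate is useful, and it never has to be checked.

### 4.2 Multiple Layers

In a transformer, corrupted hidden states act as corrupted tokens for the next layer. Lemma 4.1 allows for this, so smoothed layers can be stacked (proof in Appendix B).

**Theorem 4.3.** *Consider a sparse transformer of depth $R$ on $N$ tokens. Let $\gamma\in(0,1)$, let $0<\rho\le1-k/N$, and put $A=250k^3R\ln(2N)/\rho$. There is a polynomial-time smoothing whose drift is at most $2\gamma$ whenever the inputs differ in at most*

$$\epsilon=(\gamma/A)^{4^R}N$$

*tokens. If the transformer is $(\rho N,\eta)$-tolerant at $(x,y)$, then the expected error is at most $\eta+3\gamma$, and the certified error at budget $\epsilon$ is at most $2\eta+10\gamma$.*

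For fixed $k$, $R$, $\rho$ and $\gamma$, the budget is $N/\mathrm{polylog}(N)$. It does not depend on the weights, the width or any Lipschitz constant of the network. Since hidden states are arbitrary, several heads can be treated as consecutive layers.

## 5 Self-Localizing Smoothing for Pointer Models

Stacking loses a power at every layer. For pointer models we can do much better by treating all reads at once. We repeatedly run the model, record how often each token is read, and raise the token's erasure probability slowly with this count.

The difficulty is feedback, because erasures change the later addresses and hence the counts. We show that the feedback dies out if the erasure probability varies slowly enough in the logarithm of the count.

Give each steering read weight $1$ and each other read weight $q/k$. One output then has total weight at most $K=2q$. For $\theta\in[0,\pi/2]^D$, *erasing with $\theta$* means erasing each token $d$ independently with probability $\sin^2\theta_d$. The *load* $a_d(x,\theta)\in[0,1]$ is the expected weight with which a uniformly random output then reads token $d$.

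Fix $r\in[1,D]$ and $\gamma\in(0,1)$, and let $T=\lceil49\gamma r\rceil$. On input $x$, the smoothing proceeds as follows.

1. Set $\ell^0_d=1$ for all $d$.
2. For $t=1,\dots,T$, set
$$\theta^t_d=\min\Big\{\frac\pi2,\ \frac{\ln\ell_d^{t-1}}{7\sqrt K}\Big\},\qquad \ell^t_d=\ell^{t-1}_d+\hat a^t_d,$$
where $\hat a^t$ is a Monte Carlo estimate of $a(x,\theta^t)$ from polynomially many runs.
3. Draw $t$ uniformly from $\{1,\dots,T\}$, erase with $\theta^t$, and run the model once.

Write $\mathrm H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\le2$ for the squared Hellinger distance. Our second main result is proved in Appendix C.

**Theorem 5.1.** *Let $G=(k/q)\,e^{16\sqrt q}$. For every pointer model, this smoothing runs in time polynomial in $N$, $D$, $k$ and $1/\gamma$. It satisfies $\mathrm{drift}(x,x')\le2\gamma$ whenever*

$$\sum_d\mathrm H^2\big(\Gamma(x_d),\Gamma(x'_d)\big)\le\frac{24\gamma^3r}{G}.\tag{4}$$

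*If the model is $(r,\eta)$-tolerant at $(x,y)$, then the expected error is at most $\eta+\gamma$, and the certified error against all $x'$ satisfying (4) is at most $2\eta+6\gamma$.*

Condition (4) covers the usual threat models.

| Channel | Sufficient for (4) |
|---|---|
| noiseless | $\lVert x-x'\rVert_0\le12\gamma^3r/G$ |
| additive uniform noise on $[-s,s]$ | $\lVert x-x'\rVert_1\le24s\gamma^3r/G$ |
| additive noise $\mathcal N(0,\sigma^2)$ | $\lVert x-x'\rVert_2^2\le96\sigma^2\gamma^3r/G$ |

For inputs in $[0,1]^D$ and $\star=0$, erasing $r$ tokens has $\ell_1$ norm and squared $\ell_2$ norm at most $r$. In all three cases, true robustness therefore yields certified robustness, with a loss that depends on neither $D$ nor $N$.

## 6 Comparison to Existing Certificates

In the *lookup task*, token $d$ holds a pointer $\phi(d)$ and a bit $b_d$, and the labels are $y_n=b_{\phi(n)}$. Here $\phi$ is a uniformly random permutation of $\{1,\dots,N\}$ and the bits are uniform and independent. The obvious pointer model has $k=2$ and $q=1$, and it is $(r,2r/N)$-tolerant on every such input. Theorem 5.1 with $r=\gamma N$ gives certified error at most $10\gamma$ at budget $\Omega(\gamma^4N)$.

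**Proposition 6.1.**

*(a) Consider any classifier for the lookup task, and any collective certificate obtained by combining base certificates of the form (1) whose weights do not depend on the input. At budget $\epsilon\le N$, its expected certified accuracy is at most $\frac12+\frac1{2(\epsilon+1)}$.*

*(b) Fix $\eta,\beta\in(0,1)$. Given a pointer model with $k=2$ and a pair $(x,y)$, it is NP-hard to distinguish the case that the error is at most $\eta$ on every input from the case that changing $D^\beta$ tokens of $x$ makes every output wrong.*

Part (a) applies to the method of Schuchardt et al. (2023) for every base model, choice of noise and number of samples. Part (b) shows that, unless P = NP, no efficient verifier of the unmodified model has a guarantee like Theorem 5.1. The proofs are in Appendix D.

## 7 Limitations

Our results are asymptotic. The constants are large, and we report no experiments. We need access to the attention scores or to the addresses that are read, and dense attention is not covered.

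The gap in Theorem 4.3 is doubly exponential in the depth. Its hypothesis allows different masks in different layers, so it does not follow from robustness to input perturbations alone. We have no matching lower bounds. In particular, we do not know whether $e^{O(\sqrt q)}$ can be replaced by a polynomial.

## 8 Conclusion

The locality used by a collective certificate need not be known in advance, be the same for all inputs, or survive the attack. For sparse attention and pointer models, it can be extracted from the given input in a stable way. Tolerance to the removal of tokens then becomes certified robustness to their replacement, with a loss that is polylogarithmic in the dimension or independent of it.

## A Proofs of Lemma 4.1 and Theorem 4.2

Each query has at most $(2D)^k$ options, so $0\le\mathrm{Ent}(p_n)\le B$. Also $B\ge1$ and $cB=\gamma/6$. Part (a) of the lemma is the first constraint of (3).

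### A.1 Running Time

Encode a $k$-set by scanning the ranking of query $n$ and selecting or skipping each token until $k$ have been selected. Together with one edge for abstention, this identifies the options with the paths of an acyclic graph with $O(Dk)$ edges.

The constraints of (3) and the term $p_n(\bot)$ are linear in the edge probabilities $F_{vw}$. Among all distributions on paths with given edge probabilities, the Markov chain has the largest entropy. This entropy equals $\sum_{v,w}F_{vw}\ln(F_v/F_{vw})$, where $F_v=\sum_wF_{vw}$, and it is concave in $F$.

Thus (3) is a convex minimization over a polytope with $O(NDk)$ variables and constraints. The ellipsoid method returns a feasible point of the required accuracy in polynomial time (Grötschel et al., 1988). We sample from the corresponding Markov chains.

### A.2 Part (b)

We first construct a cheap feasible solution, using a variant of the eating procedure of Bogomolnaia & Moulin (2001). Let time run through $[0,1]$. At each moment, every query selects its $k$ best tokens that have not been retired. Each token has a counter that grows at a rate equal to the fraction of queries selecting it. The token is retired when its counter reaches $L$.

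The counters sum to at most $k$. Hence at most $k/L\le r\le D-k$ tokens are retired, and the process is well defined. Let $p_n$ be the selection of query $n$ at a uniformly random time. Let $e_d=1$ for the retired tokens and $e_d=0$ otherwise. This solution is feasible and never abstains, so the optimum is at most $(k/r)(k/L)=\gamma/6$.

The computed solution therefore satisfies

$$\frac1N\sum_np_n(\bot)+\frac kr\sum_de_d\le\frac\gamma6+c^3+cB\le\frac\gamma2.$$

The expected fraction of abstentions is at most $\gamma/2$, and the set $U=\{d:e_d>\gamma/(2k)\}$ has at most $r$ elements.

Suppose that query $n$ selects $S$ and skips a token outside $U$. Let $d$ be the best-ranked such token. Every token outside $U$ that is ranked above $d$ belongs to $S$. There are at most $k-1$ of these, because the worst member of $S$ is ranked below $d$. So $d$ is one of the $k$ best tokens outside $U$. Each of these is skipped with probability at most $\gamma/(2k)$, and a union bound gives $\gamma/2$. This proves (b).

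### A.3 Part (c)

Negative entropy is $1$-strongly convex in the $\ell_1$ norm. Hence, if $(p^*,e^*)$ minimizes (3) and $(p,e)$ is feasible,

$$\Phi(p,e)-\Phi(p^*,e^*)\ge\frac{2c}N\sum_n\mathrm{TV}(p_n,p_n^*)^2.\tag{5}$$

Let $\Delta$ be the set of changed tokens and $Q$ the set of changed queries, and put $\mu=L\epsilon+\nu$. Define a *reduced program* from (3) as follows:

- Queries in $Q$ must abstain.
- No selected set may meet $\Delta$.
- For $d\in\Delta$, the variable $e_d$, its cost and its constraints are removed.

An unchanged query ranks the unchanged tokens in the same order on both inputs. The reduced program is therefore the same for both. Fix a minimizer $(p^0,e^0)$, with value $\Phi^0$. Now take either input, and let $(p^*,e^*)$ minimize its full program, with value $\Phi^*$.

*From the reduced program to the full one.* Extending $e^0$ by $1$ on $\Delta$ gives a feasible solution of the full program. Its value is at most $\Phi^0+k\epsilon/r\le\Phi^0+\mu/6$.

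*From the full program to the reduced one.* In $p_n^*$, move to $\bot$ the mass of all sets that meet $\Delta$. For $n\in Q$, move the mass of all sets. This is feasible for the reduced program. If $\mu_n$ is the mass moved, the first constraint of (3) gives $\frac1N\sum_n\mu_n\le\mu$.

The new selection is a function of the old one. The old one can be recovered from it, given whether it was moved and, if so, its value. So the entropy drops by at most $h_2(\mu_n)+\mu_nB$, where $h_2$ is the binary entropy. For all $s>0$ and $z\in[0,1]$,

$$h_2(z)\le sz+\ln(1+e^{-s})\le sz+s^{-2}.$$

Taking $s=1/c$ yields

$$\Phi^0\le\Phi^*+\mu+c\,(\mu/c+c^2+\mu B)\le\Phi^*+\tfrac{13}6\mu+c^3.$$

*Conclusion.* The extension of $(p^0,e^0)$ is within $3\mu+c^3$ of the optimum of the full program. The computed solution $\hat p$ is within $c^3$ of it. By (5), Jensen's inequality and the triangle inequality,

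$$\frac1N\sum_n\mathrm{TV}(\hat p_n,p_n^0)\le\sqrt{\frac{3\mu}{2c}}+\sqrt2\,c\le3\sqrt{\frac{\mu B}\gamma}+\frac\gamma4.$$

This holds for both inputs. Independently for each $n$, draw a selection from $p_n^0$ and couple both runs optimally to it. If $n\notin Q$ and all three selections agree, then the query abstains in both runs or sees the same unchanged tokens in both. Its output is then the same. The expected fraction of differing outputs is at most

$$\nu+6\sqrt{\frac{\mu B}\gamma}+\frac\gamma2\le\nu+\gamma+\frac{18\mu B}{\gamma^2}\le\gamma+\frac{19\mu B}{\gamma^2},$$

where the first step is the inequality of arithmetic and geometric means. ∎

### A.4 Proof of Theorem 4.2

We have $\nu=0$ for fixed queries and $\nu\le\epsilon/D\le\epsilon/r$ for self-attention. In both cases $L\epsilon+\nu\le7k^2\epsilon/(\gamma r)$. By part (c), the drift is at most $\gamma+133k^2B\epsilon/(\gamma^3r)=2\gamma$.

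Call a query *faithful* if it does not abstain and skips only tokens of $U$. Mask $\mathrm{skip}_n(S_n)$ for each faithful query, and nothing for the others. All hidden sets lie in $U$, so the masked model has error at most $\eta$. It agrees with the smoothed layer on every faithful query. By part (b), the expected error is at most $\eta+\gamma$. Lemma 3.1 gives the certified error. ∎

## B Proof of Theorem 4.3

Set $\gamma_R=\gamma$ and $\gamma_{j-1}=\gamma_j^4/(2A)$. Then

$$\gamma_0=\gamma^{4^R}(2A)^{-(4^R-1)/3}\ge(\gamma/A)^{4^R}.$$

Smooth layer $j$ with slack $\gamma_j$ and with $r=\rho N/(2R)$. Its load bound $L_j$ satisfies $1+L_jN\le13k^2R/(\gamma_j\rho)$. Consequently,

$$1+L_jN\le\frac{19B(1+L_jN)}{\gamma_j^2}\le\frac A{\gamma_j^3}.\tag{6}$$

By induction, any sequence with $z_0\le2\gamma_0$ and $z_j\le\gamma_j+Az_{j-1}/\gamma_j^3$ satisfies $z_j\le2\gamma_j$ for all $j$. We use this twice.

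**Drift.** Couple the runs on $x$ and $x'$ layer by layer, using Lemma 4.1(c). Let $z_j$ be the expected fraction of tokens that differ after layer $j$, so that $z_0\le\epsilon/N\le\gamma_0$. If a fraction $z$ of the tokens differs, the same fraction of the queries differs. The bound in Lemma 4.1(c) is affine in $z$, so we may take expectations. With (6), this gives the recursion above. Hence the drift is at most $z_R\le2\gamma$.

**Error.** Consider the run on $x$, and let $U_j$ be the set from Lemma 4.1(b) in layer $j$. Define sets of *spoiled* tokens as follows. Start with $Z_0=\emptyset$. Obtain $Z_j$ from $Z_{j-1}$ by adding every query that, in layer $j$, abstains, skips a token outside $U_j$, or selects a token of $Z_{j-1}$.

By parts (a) and (b) of Lemma 4.1, the numbers $z_j=\mathbb E|Z_j|/N$ satisfy

$$z_j\le\gamma_j+(1+L_jN)\,z_{j-1}.$$

By (6), $z_j\le2\gamma_j$.

Given the realized run, define a mask for the original transformer. In layer $j$, hide $\mathrm{skip}_n(S_n)\cup Z_{j-1}$ from each query $n\notin Z_j$, and hide nothing from the other queries. We claim that the masked and the smoothed transformer agree outside $Z_j$ after layer $j$.

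Suppose this holds for $j-1$, and let $n\notin Z_j$. Query $n$ and all tokens visible to it lie outside $Z_{j-1}$, so they have the same values in both runs. The $k$ best visible tokens are then exactly $S_n$, which proves the claim.

All hidden sets lie in $U_1\cup\dots\cup U_R\cup Z_{R-1}$. This set has at most $\rho N$ elements unless $|Z_{R-1}|>\rho N/2$. By Markov's inequality, that event has probability at most $4\gamma_{R-1}/\rho\le\gamma$. Outside it, tolerance bounds the error of the smoothed transformer by $\eta+|Z_R|/N$. The expected error is therefore at most $\eta+3\gamma$. Lemma 3.1 completes the proof. ∎

## C Proof of Theorem 5.1

The proof has the structure of a small-gain argument (Zames, 1966). Lemma C.1 bounds the effect of the erasure probabilities on the loads. Lemma C.2 bounds the effect of the loads on the erasure probabilities. The product of the two gains is below $1/2$.

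### C.1 From Erasures to Loads

A *transcript* consists of a uniformly random output index, its random seed, and the answers to its reads, each with a flag indicating whether the token was erased. Let $P$ and $P'$ be the laws of the transcript under $(x,\theta)$ and $(x',\theta')$, and let $a$ and $a'$ be the corresponding loads. Put

$$\delta_d=\mathrm H^2\big(\Gamma(x_d),\Gamma(x'_d)\big),\qquad\kappa_d=(\theta_d-\theta_d')^2+\delta_d\cos\theta_d\cos\theta'_d,\qquad\Xi=\sum_d\sqrt{a_da_d'}\,\kappa_d.$$

**Lemma C.1.** *We have $\mathrm H^2(P,P')\le(k/q)\,\Xi$ and $\sum_d(\sqrt{a_d}-\sqrt{a'_d})^2\le K\,\Xi$.*

*Proof.* Let $P_i$ and $P_i'$ be the laws after $i$ reads, padding short runs with empty reads. Then $P_0=P_0'$. No token is read twice, so each read uses a fresh erasure decision. The two laws of the flagged answer at token $d$ have Hellinger affinity

$$\sin\theta_d\sin\theta'_d+\cos\theta_d\cos\theta_d'\,(1-\delta_d/2).$$

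Their squared Hellinger distance is thus $2-2\cos(\theta_d-\theta_d')+\delta_d\cos\theta_d\cos\theta'_d\le\kappa_d$.

Let $E_{i,d}$ be the event that read $i$ is at address $d$. It is determined by the first $i-1$ reads. Factoring the densities and applying the Cauchy–Schwarz inequality gives

$$\mathrm H^2(P_i,P_i')-\mathrm H^2(P_{i-1},P_{i-1}')\le\sum_d\kappa_d\int_{E_{i,d}}\sqrt{dP_{i-1}\,dP'_{i-1}}\le\sum_d\kappa_d\sqrt{P(E_{i,d})\,P'(E_{i,d})}.$$

Now sum over $i$ and apply Cauchy–Schwarz again. Token $d$ is among the first $q$ reads with probability at most $a_d$, and it is read at all with probability at most $(k/q)a_d$. Hence

$$\mathrm H^2(P_q,P_q')\le\Xi,\qquad\mathrm H^2(P,P')\le(k/q)\,\Xi.$$

The weight $\omega_d$ with which token $d$ is read is a function of the transcript after $q$ reads, and $\sum_d\omega_d\le K$. Since $\sqrt{a_d}$ is the $L^2$ norm of $\sqrt{\omega_d\,dP_q}$, the triangle inequality gives

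$$\big(\sqrt{a_d}-\sqrt{a_d'}\big)^2\le\int\omega_d\big(\sqrt{dP_q}-\sqrt{dP_q'}\big)^2.$$

Summing over $d$ proves the second claim. ∎

### C.2 From Loads to Erasures

**Lemma C.2.** *Let $b_t,b'_t\in[0,1]$ for $t=1,\dots,T$. Define $u_t=(1+\sum_{s<t}b_s^2)^{1/2}$, and define $u_t'$ likewise. Then*

$$\sum_{t=1}^Tb_tb_t'\ln^2(u_t/u_t')\le6\sum_{t=1}^T(b_t-b_t')^2.$$

*Proof.* Put $V_t=b_t-b'_t$ and $W_t=(u_tb_t'-u_t'b_t)/\sqrt{u_tu_t'}$. Drop the index $t$, and write $u_+=\sqrt{u^2+b^2}$ and $u'_+=\sqrt{u'^2+b'^2}$. Expanding the square gives

$$(u_+-u'_+)^2=(u-u')^2+V^2-2\,(u_+u'_+-uu'-bb').$$

Since $b,b'\le1\le u,u'$, we have $u_+u'_++uu'+bb'\le4uu'$. Therefore

$$u_+u'_+-uu'-bb'=\frac{(ub'-u'b)^2}{u_+u'_++uu'+bb'}\ge\frac{W^2}4.$$

The quantity $(u_t-u'_t)^2$ starts at zero and stays non-negative. Summing over $t$ thus yields

$$\sum_tW_t^2\le2\sum_tV_t^2.\tag{7}$$

Now suppose $bb'>0$. Let $X=b'\sqrt{u/u'}$ and $Y=b\sqrt{u'/u}$. Then $XY=bb'$ and $X-Y=W$, and

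$$\ln(u/u')=\ln(X/Y)+\ln(b/b').$$

The geometric mean is at most the logarithmic mean, which says that $XY\ln^2(X/Y)\le(X-Y)^2$. Applying this to $(X,Y)$ and to $(b,b')$ gives

$$bb'\ln^2(u/u')\le2W^2+2V^2.$$

The same bound is trivial if $bb'=0$. Sum over $t$ and use (7). ∎

### C.3 Drift

Let $\zeta=\gamma^2/(88kD)$. In each round, estimate the loads by averaging the weights in $\lceil\ln(8TD/\gamma)/(2\zeta^4)\rceil$ independent runs of a random output. This takes polynomial time. By Hoeffding's inequality, with probability at least $1-\gamma/4$ all estimates are within $\zeta^2$ of the true loads. Their square roots are then within $\zeta$ of the true square roots.

Run steps 1 and 2 independently on $x$ and on $x'$. Fix an outcome in which both sets of estimates are accurate. Let $\kappa_d^t$ and $\Xi_t$ be the quantities of Lemma C.1 in round $t$. Put

$$b_{t,d}=\sqrt{\hat a^t_d},\qquad b'_{t,d}=\sqrt{\hat a'^t_d},\qquad\hat\Xi_t=\sum_db_{t,d}\,b'_{t,d}\,\kappa^t_d.$$

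Since $\kappa_d^t<5$, we have $\Xi_t\le\hat\Xi_t+10D\zeta$. By Lemma C.1 and $K\ge2$,

$$\sum_d(b_{t,d}-b'_{t,d})^2\le K\Xi_t+4D\zeta\le K\big(\hat\Xi_t+12D\zeta\big).\tag{8}$$

We bound the two parts of $\sum_t\hat\Xi_t$ separately.

*The feedback part.* For fixed $d$, the number $u_t$ of Lemma C.2 is $\sqrt{\ell_d^{t-1}}$. The definition of $\theta^t$ gives $(\theta_d^t-\theta_d'^t)^2\le\frac4{49K}\ln^2(u_t/u_t')$. By Lemma C.2 and (8),

$$\sum_{t,d}b_{t,d}\,b'_{t,d}\,(\theta_d^t-\theta'^t_d)^2\le\frac{24}{49K}\sum_{t,d}(b_{t,d}-b'_{t,d})^2\le\frac12\sum_t\big(\hat\Xi_t+12D\zeta\big).$$

*The direct part.* Let $\Lambda=e^{7\pi\sqrt K/2}\le e^{16\sqrt q}$. We have $\cos\theta_d^t=0$ once $\ell_d^{t-1}\ge\Lambda$. The counter starts at $1$ and grows by at most $1$ per round, so $\sum_tb_{t,d}^2\cos^2\theta_d^t\le\Lambda$. The same holds for $x'$. By Cauchy–Schwarz,

$$\sum_{t,d}\delta_d\,b_{t,d}\,b'_{t,d}\cos\theta_d^t\cos\theta_d'^t\le\Lambda\sum_d\delta_d.$$

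Adding the two parts and rearranging gives

$$\frac1T\sum_t\Xi_t\le22D\zeta+\frac{2\Lambda}T\sum_d\delta_d.$$

Let $P^t$ and $P'^t$ be the transcript laws in round $t$. By Lemma C.1, condition (4) and $T\ge49\gamma r$,

$$\frac1T\sum_t\mathrm H^2(P^t,P'^t)\le\frac{\gamma^2}4+\frac{2G}{49\gamma r}\cdot\frac{24\gamma^3r}G\le\frac54\gamma^2.$$

The output index has the same uniform law under $P^t$ and $P'^t$. So $\mathrm{TV}(P^t,P'^t)$ is the average over $n$ of the total variation distances between the transcripts of output $n$. Labels are functions of transcripts, and $\mathrm{TV}\le\sqrt{\mathrm H^2}$. By convexity, the drift conditional on the estimates is at most $\frac{\sqrt5}2\gamma$. Inaccurate estimates contribute at most $\gamma/2$, so the drift is at most $2\gamma$.

### C.4 Error

For $\ell\ge1$ we have $\ln^2\ell\le\ell-1$. In every round, the estimated loads sum to at most $K$. Given the estimates, the expected number of tokens erased with $\theta^t$ is therefore

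$$\sum_d\sin^2\theta_d^t\le\frac1{49K}\sum_d(\ell_d^{t-1}-1)\le\frac{T-1}{49}\le\gamma r.$$

By Markov's inequality, more than $r$ tokens are erased with probability at most $\gamma$. Otherwise, tolerance bounds the expected error of the final run by $\eta$, since that run uses fresh randomness. The expected error is thus at most $\eta+\gamma$. Lemma 3.1 gives the certified error. ∎

## D Proof of Proposition 6.1

**Part (a).** Let $\Delta$ be a uniformly random set of $\epsilon$ positions, independent of the input. Consider the attack that flips the bits $b_d$ for $d\in\Delta$. The collective certificate is at most the number of correct outputs whose base certificate contains this attack.

Fix an output $n$. Let $C$ be the event that it is correct and that its base certificate contains the attack. Let $w_d$ be the weight it assigns to flipping $b_d$, and let $j=\phi(n)$. Let $M$ be the event that $w_j\le\max_{d\in\Delta}w_d$.

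The position $j$ is uniform and independent of $\Delta$. If $M$ fails, then $j\notin\Delta$ and $j$ has the strictly largest weight in $\Delta\cup\{j\}$. By exchangeability, this has probability at most $1/(\epsilon+1)$.

If $C$ and $M$ both hold, the base certificate also contains the input in which only $b_j$ is flipped. The prediction is unchanged on that input, but the true label is different, so $C$ fails there. Flipping $b_j$ is a measure-preserving involution that does not affect $M$. Hence $\Pr[C\cap M]\le\Pr[M]/2$, and

$$\Pr[C]\le\frac{\Pr[M]}2+1-\Pr[M]\le\frac12+\frac1{2(\epsilon+1)}.$$

Averaging over $n$ proves the claim.

**Part (b).** We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998). For every $\eta>0$, there is a finite alphabet over which it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which no assignment satisfies more than an $\eta$ fraction.

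Given such a system on $m$ variables, use one token per variable. Add unused tokens until $D=\lceil m^{1/\beta}\rceil$. Create one output per constraint, which reads its two variables and returns $1$ exactly when the constraint is satisfied. Let $y=0$, and let $x$ be arbitrary.

If the system is satisfiable, changing $m\le D^\beta$ tokens makes every output wrong. In the other case, the error is at most $\eta$ on every input. ∎
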